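# A square-root law for incentive-compatible online allocation of mobility resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auctions for Mobility as a Service (MaaS) let a user bid on several travel times, and must allocate capacity before future demand is known. If values per unit of resource lie in $[1,\theta]$, a mechanism that confirms trips on arrival can guarantee only a fraction $O(1/\log\theta)$ of the optimal social welfare. We show that when the regulator may also delay and pause trips, the best fraction that an incentive-compatible mechanism can guarantee is $\Theta(1/\sqrt{\log\theta})$. Our mechanism is incentive-compatible in expectation and never cancels a confirmed trip. Its guarantee does not depend on the number of bids, the trip lengths or the horizon. It assumes public arrival times and distances, a fixed relative slack in every bid, and requests that are small relative to capacity. The matching impossibility holds for all randomized incentive-compatible mechanisms, even with identical trips, free cancellation and deferred payments. For identical trips, a greedy rule that ignores incentives obtains half of the optimum.

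**Keywords:** Online auctions, Incentive-compatibility, Competitive analysis, Mobility-as-a-Service.

## 1. Introduction

A MaaS platform sells a journey and leaves open how it is carried out. A traveller may offer a high price for a fast journey and lower prices for slower ones. The regulator would like to learn these values truthfully and to serve the most valuable requests, without knowing who will arrive next.

The usual solution is a posted price that rises with utilization. It loses a factor logarithmic in the range $\theta$ of unit values, because capacity promised early cannot be offered to better requests later. A regulator that postpones its decisions can avoid this loss if users are honest. A user with several bids, however, may manipulate the choice between a fast trip now and a cheap trip later. This study determines how much of the logarithmic loss is forced by incentives.

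We discuss MaaS auctions (Section 1.1), incentives in online scheduling (Section 1.2) and online resource allocation (Section 1.3), and then state our contributions (Section 1.4).

### 1.1 Overview of MaaS auctions

Xi et al. (2020) introduced auctions in which a user with distance $D_i$ bids on travel times $T_{ij}$, and bid $j$ occupies $D_i^2/T_{ij}$ units of a single mobility resource while the trip lasts. They sought incentive-compatibility together with a constant competitive ratio. Their offline benchmark takes the availability in each slot as given. We use an optimum that also accounts for the capacity that one trip takes away from later trips.

Our starting point is a feature of their model. Rate times duration equals $D_i^2$ for every bid, so a user's bids describe one job of fixed volume whose value declines with its completion time.

### 1.2 Auctions and incentive-compatibility in online scheduling

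For one value and one deadline per user, constant ratios are known when deadlines cannot be overstated. Hajiaghayi et al. (2005) treat jobs of equal length. Azar et al. (2015), building on Lucier et al. (2013), treat general lengths with slack. Lavi and Nisan (2015) rule out a constant ratio for deterministic mechanisms when deadlines can be misreported freely. Chawla et al. (2017) therefore compete with a family of mechanisms in place of the optimum.

Less is known when a user has several values. Jain et al. (2011) allow them in an offline problem. Constantin et al. (2008) point out an obstacle to allowing them in their auction with cancellations. Devanur et al. (2018) prove a deterministic impossibility when supply arrives online. Our Lemma 7 uses the same tension as their proof, between truthfulness and the consistency of early decisions across different futures, but applies to randomized mechanisms.

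### 1.3 Online resource allocation problems

Increasing price curves give logarithmic ratios for routing (Awerbuch et al., 1993), online auctions (Lavi and Nisan, 2004) and knapsack problems (Zhou et al., 2008; Sun et al., 2020). Without incentives, preemption and extra speed give constant ratios for general completion-time values (Bansal et al., 2011). To our knowledge, no earlier incentive-compatible mechanism for such values has a horizon-free guarantee better than logarithmic in $\theta$.

### 1.4 Our contributions

We consider a regulator that knows each user's arrival time and distance, and that may delay and pause trips.

- We give a randomized incentive-compatible mechanism with ratio $\Omega(\varepsilon^2/\sqrt{\log\theta})$ (Propositions 1 and 2). It requires each bid to allow at least $1+\varepsilon$ times the minimum travel time. It also requires each user's share of capacity to be at most a small constant times $\varepsilon^2/\sqrt{\log\theta}$.
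- We prove that every incentive-compatible online mechanism has ratio $O(1/\sqrt{\log\theta})$, even for identical trips and arbitrarily large capacity (Proposition 3).

Section 2 describes the problem and the mechanism, and Section 3 analyses it. Section 4 proves the impossibility, and Section 5 concludes.

## 2. An auction-based mechanism for MaaS systems

### 2.1 Motivation

A user who enters a single truthful auction, chosen independently of her bids, has no reason to lie. If each auction sells only imminent capacity, she is unlikely to enter the one that suits her. If auctions also sell distant capacity, a rising sequence of bids can exhaust it.

We let auctions sell distant capacity until its price has doubled about $H$ times, and ration it afterwards. This costs a factor of about $H$ in capacity. We arrange the prices so that separate episodes of rationing ahead of one user consume disjoint parts of the value range. About $(\log\theta)/H$ auctions then cover all her options. The two losses balance at $H\approx\sqrt{\log\theta}$.

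### 2.2 Problem statement

Slots are numbered $0,1,\dots$, and each has capacity $C$. There are finitely many users. User $i$ arrives at the start of slot $O_i$ with a *volume* $w_i>0$, corresponding to $D_i^2$, and a minimum travel time of $\tau_i\ge1$ whole slots. Her maximum rate is $\bar Q_i=w_i/\tau_i$. These data become public on arrival.

Her private information is a finite list of bids $(T_{ij},b_{ij})$ with $1\le b_{ij}/w_i\le\theta$, where $\theta\ge2$ is known. Travel time $T$ is worth
$$v_i(T)=\max\{b_{ij}:T_{ij}\ge T\},$$
or $0$ if no bid qualifies. Utility is value minus payment.

In each slot the regulator supplies at most $\bar Q_i$ to each user $i$ who has arrived, and at most $C$ in total. Once $w_i$ has been supplied, it may *close* the trip at the end of that slot or any later one. Closing in slot $t$ gives travel time $t-O_i+1$, and a trip that is never closed is worth nothing. Delayed closing is also assumed by Azar et al. (2015). We do not model the inconvenience of individual modes. Let $\mathrm{OPT}$ be the largest welfare of an offline schedule.

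**Definition 1.** A measurable, possibly randomized mechanism is *online* if its supply and closing decisions through slot $t$ depend only on users who have arrived by then. Payments may depend on the whole input. It is *incentive-compatible* (IC) if truthful bidding maximizes each user's expected utility for all fixed reports of the others, including later users. It has *competitive ratio* $c$ if its expected welfare is at least $c\cdot\mathrm{OPT}$ on every input.

By *unit trips* we mean $w_i=\tau_i=1$ with $C$ a positive integer. Two classical arguments provide points of comparison.

**Lemma 1.** *For unit trips:*

*(a) an online algorithm that ignores incentives has ratio $1/2$;*

*(b) an algorithm that fixes each user's outcome on arrival has ratio at most $4/\log_2\theta$.*

*Proof.* (a) In each slot, serve up to $C$ waiting users of highest current value. Consider a user served by the optimum in slot $t$. Either greedy has served her by then, or it serves $C$ users of no smaller value in slot $t$. Charge her to her own service or to a distinct one of these. Each greedy service is charged at most twice.

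(b) Let $n=\lfloor\log_2\theta\rfloor$ and $L=2n+2$. In slot $j=0,\dots,n$, let $CL$ users of value $2^j$ arrive, all due by the end of slot $L-1$. Let $a_j$ be the expected number of them accepted, so that $\sum_ja_j\le CL$. Stopping the input after slot $j$ gives $\sum_{l\le j}2^{l-j}a_l\ge cCL/2$. Summing over $j$ gives $c(n+1)\le4$. ∎

Fix $\varepsilon\in(0,1]$. Let $H=2^d$ be the least power of two with $H\ge16$ and $H^2\ge\log_2\theta$, and put $u=\varepsilon C/(900H)$. Until the end of Section 3 we assume

$$\text{(A1)}\quad T_{ij}\ge(1+\varepsilon)\tau_i,\qquad\qquad \text{(A2)}\quad \bar Q_i\le\frac{\varepsilon u}{4}=\frac{\varepsilon^2C}{3600H}.$$

### 2.3 Auction model

A *window* of *height* $h\ge0$ is a set of slots $A=[a2^h,(a+1)2^h)$, where $a\ge0$ is an integer. Two windows are nested or disjoint.

Every window holds one auction, at the start of its last slot and after that slot's arrivals. Auctions in the same slot run in increasing order of height. The auctions of the windows contained in $A$ are therefore consecutive. We call this stretch the *life* of $A$.

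The participants in the auction of $B$ have all arrived during $B$. The auction sells *tickets* for certain windows $A\supseteq B$. A ticket for $A$ guarantees user $i$ a travel time of exactly $\tau_i+2|A|-2$. Let $b_i(A)$ be her reported value for that time. The ticket has volume $w_i$ and *unit bid* $b_i(A)/w_i$.

User $i$ is *eligible* for $A$ if $|A|\ge\varepsilon\tau_i/4$. By (A2), eligibility implies
$$w_i\le u|A|.\tag{1}$$

### 2.4 Resource pricing and rationing

The following quantities are updated after every auction. A maximum over an empty set is $0$.

Let $M(A)$ be the volume of tickets sold so far for windows contained in $A$. Let $M_\lambda(A)$ be the part with unit bid at least $\lambda$. Define
$$q(A)=\max\{\lambda:M_\lambda(A)\ge u|A|\},\qquad q'(A)=\frac1H\max\Big\{\lambda:M_\lambda(A)\ge \frac{u|A|}{H}\Big\}.$$

A window $A$ becomes *congested* after the first auction at which $M(A)\ge9Hu|A|$. Let $t(A)\in A$ be the slot of that auction, and let $\pi(A)$ be the value of $q(A)$ just after it. The *surcharge* and the *unit price* of a window $B$ are
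$$f(B)=\max\Big\{\pi(A)\sqrt{|A|/|B|}\;:\;A\supseteq B\text{ congested},\ t(A)\in B\Big\},$$
$$p(B)=\max_{A\supseteq B}\ \max\{2q(A),\,q'(A),\,f(A)\}.\tag{2}$$
Prices never decrease over time, and $p(B)\ge p(A)$ when $B\subseteq A$. Only finitely many windows have a positive price. Write $p_0(A)$ for the price just before the life of $A$, and $p_\infty(A)$ for its final price.

A window $B$ becomes *rationed*, permanently, as soon as some $A\supseteq B$ with $|A|\le H|B|$ is congested. Fix a first such $A$ as its *witness*, and put $s(B)=t(A)$.

The auction of $B'$ offers a window $B\supseteq B'$ exactly when one of the following holds:

- **(R1)** $B$ is not rationed.
- **(R2)** $B$ is rationed, $s(B)\in B'$ and $|B'|\ge2^{-H}|B|$.
- **(R3)** The height of $B'$ is the largest multiple of $d$ not exceeding the height of $B$.

### 2.5 Auction process

Slot $t$ consists of three steps.

▷ **Step 1: Assignment.** Compute the list of at most $10H$ windows containing $t$ given by Lemma 5. Each new user independently draws a uniform number from $\{1,\dots,20H\}$. If the list has an entry with that number, she is assigned to its auction. Otherwise she is rejected.

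▷ **Step 2: Allocation and payment.** Run the auctions that are due, as described in Section 3.1.

▷ **Step 3: Dispatch.** The holder of a ticket for $A$ is active from the last slot of $A$ until she has received $w_i$. Scan the active users in increasing order of window length, with a fixed rule for ties. Give each user $\bar Q_i$ if it fits, and nothing otherwise. Close each trip at its guaranteed time.

## 3. Online mobility resource allocation

### 3.1 Mathematical programming formulation

Each auction solves the following linear program, over its participants $i$ and the offered windows $A$ for which they are eligible.

**Model 1** (allocation in one auction).
$$\max\ \sum_{i,A}\big(b_i(A)-p(A)w_i\big)x_{iA}$$
subject to
$$\sum_Ax_{iA}\le1\quad\forall i,\qquad \sum_iw_ix_{iA}\le3u|A|\quad\forall A,\qquad x\ge0.$$

A fixed rule selects an optimal solution supported on the finitely many pairs with a positive coefficient. Thus every ticket sold for $A$ has unit bid at least $\max\{1,p(A)\}$.

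We round $x$ by the method of Shmoys and Tardos (1993). For each $A$, sort the users by decreasing volume and pack the numbers $x_{iA}$ consecutively into bins of size one, splitting where needed. This gives a fractional matching between users and bins. Sample an integral matching with the same marginals.

A user matched to any bin after the first has volume at most the weighted average volume in the preceding bin. With (1), this shows:

> User $i$ receives $A$ with probability $x_{iA}$, and one auction sells volume at most $4u|A|$ for $A$.

The offered windows form a chain, so one auction increases any $M(A)$ by at most $8u|A|$.

Let $Z$ be the optimum of Model 1, and let $Z_{-i}$ be the optimum without $i$. The expected payment of $i$ is the Vickrey–Clarke–Groves payment
$$P_i=\sum_Ab_i(A)x_{iA}-(Z-Z_{-i}).$$
It lies between $0$ and her expected reported value. As in Lavi and Swamy (2011), we collect it in proportion to her realized reported value, so no user pays more than her winning bid.

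**Proposition 1.** *Under (A2), the mechanism is IC. A truthful participant has expected utility $Z-Z_{-i}\ge0$ in her auction.*

*Proof.* Her report is not used before her auction. It therefore affects neither her assignment nor the competitors, offers and prices in that auction. Lemma 4 below shows that every ticket is honoured, whatever the reports.

Her expected utility is thus the objective of Model 1, evaluated at the chosen $x$ with her true values, minus $Z_{-i}$. Neither the feasible region nor $Z_{-i}$ depends on her report. Truthful bidding makes the mechanism maximize this expression. ∎

### 3.2 Properties of the online algorithm

The lemmas in this section hold for all reports and all random outcomes.

**Lemma 2.** *If $M(A)\ge9mu|A|$ for an integer $m\ge1$, then $q(A)\ge2^{m-1}\max\{1,p_0(A)\}$. In particular, every congested window satisfies*
$$2^{H-1}\max\{1,p_0(A)\}\le\pi(A)\le\theta.\tag{3}$$

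*Proof.* Divide the life of $A$ into rounds, ending a round as soon as it has added at least $u|A|$ to $M(A)$. A round adds less than $9u|A|$, so at least $m$ rounds are complete.

If all tickets counted in a complete round have unit bid at least $y$, then afterwards $q(A)\ge y$. By (2), all tickets counted later have unit bid at least $2y$. In the first round we can take $y=\max\{1,p_0(A)\}$. ∎

**Lemma 3.** *Every window satisfies $M(A)\le37Hu|A|$.*

*Proof.* We may assume that $A$ becomes congested. At that moment $M(A)\le(9H+8)u|A|$. Call $B\subseteq A$ *large* if $|B|\ge|A|/H$. From that moment every large window is rationed, with $s(B)\le t(A)$. We bound the later sales in three groups.

*Large windows offered by (R2).* Such a window contains both $s(B)\le t(A)$ and a slot no earlier than $t(A)$. Hence it contains $t(A)$. These windows form a chain of total length at most $2|A|$, and (R2) offers each at most $H+1$ times. They contribute at most $8(H+1)u|A|$.

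*Large windows offered by (R3).* A window of height $h$ is offered $2^{h\bmod d}$ times by this rule. The large windows occupy at most $d+1$ consecutive heights, over which these numbers sum to at most $3H/2$. They contribute at most $6Hu|A|$.

*The remaining windows.* If there are any, divide $A$ into consecutive windows $B_1,\dots,B_H$ of equal length. Using final volumes, put $m_j=\lfloor M(B_j)/(9u|B_j|)\rfloor$. Let $y_j$ and $y_{j+1}$ be the values of $\max\{1,q'(A)\}$ before and after the life of $B_j$.

If $m_j\ge1$, Lemma 2 gives $q(B_j)\ge2^{m_j-1}y_j$. Since $q'(A)\ge q(B_j)/H$, we obtain
$$y_{j+1}\ge2^{m_j-1-d}\,y_j.$$
This also holds when $m_j=0$. All $y_j$ lie in $[1,\theta]$, so $\sum_j(m_j-1-d)\le H^2$. Therefore
$$\sum_jM(B_j)\le\frac{9u|A|}{H}\sum_j(m_j+1)\le9(H+d+2)u|A|.$$

The total is at most $(32H+9d+34)u|A|$. The claim follows from $H\ge16$ and $d\le H/4$. ∎

**Lemma 4.** *Step 3 honours every ticket.*

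*Proof.* Let user $i$ hold a ticket for $A$. Her *service period* consists of the $\tau_i+|A|-1$ slots starting with the last slot of $A$. It ends by her guaranteed time, and by eligibility its length is at most $5|A|/\varepsilon$.

We show by induction along the dispatch order that each user finishes within her service period. If $i$ does not, she receives nothing in at least $|A|$ of its slots. In each of these slots, users earlier in the order consume more than $C-\bar Q_i\ge C/2$.

Their windows are no longer than $A$. By induction their service periods meet hers, so their windows end within $5|A|/\varepsilon$ slots of the end of $A$. Those windows are therefore contained in at most $12/\varepsilon$ windows of length $|A|$. By Lemma 3, these users have total volume at most $444Hu|A|/\varepsilon<C|A|/2$, a contradiction. ∎

The next lemma shows that a short list of auctions covers all of a user's options.

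**Lemma 5.** *At the start of slot $r$, call a window containing $r$* live *if its price is at most $\theta$. From the current state one can compute at most $10H$ windows containing $r$ whose auctions together offer every live window, whatever happens later.*

*Proof.* Let $A_h$ be the window of height $h$ containing $r$. The next auction is that of $A_0$, and it offers every unrationed $A_h$. For each live congested window $A=A_h$, define
$$J(A)=\{k\ge0:\ h-H\le k\le h,\ t(A)\in A_k\}.$$
This is an interval of integers with largest element $h$. Note that $t(A)<r$.

We first bound the size of a pairwise disjoint family $J(A^1),\dots,J(A^m)$, where $A^1\supsetneq\dots\supsetneq A^m$. Call an index $j<m$ *early* if $t(A^j)\notin A^{j+1}$. For every other $j<m$, disjointness forces $|A^j|>2^H|A^{j+1}|$, and we call $j$ *wide*.

*Early indices.* If $j$ is early, $A^j$ was congested before the life of any $A^l$ with $l>j$. Then $p_0(A^l)\ge\pi(A^j)$, and (3) gives $\pi(A^l)\ge2^{H-1}\pi(A^j)$. The number of early indices is at most $H^2/(H-1)$, hence at most $H+1$.

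*Wide indices.* List their windows as $G_1\supset G_2\supset\cdots$. For $l\le j$, let $F_{lj}$ be the smallest window containing both $G_j$ and $t(G_l)$. Put
$$g_j=\max_{l\le j}\ \pi(G_l)\sqrt{|G_l|/|F_{lj}|}.$$
The term with index $l$ is at most $f(F_{lj})\le p(G_j)$, so $1\le g_j\le\theta$. Let $l$ attain the maximum. There are two cases.

- If $t(G_l)\in G_{j+1}$, then $F_{lj}=G_j$ and $F_{l,j+1}=G_{j+1}$. Hence $g_{j+1}\ge2^{H/2}g_j$.
- Otherwise $t(G_l)$ precedes $G_{j+1}$, so this surcharge was in force before the life of $G_{j+1}$. Then $p_0(G_{j+1})\ge g_j$, and (3) gives $g_{j+1}\ge\pi(G_{j+1})\ge2^{H-1}g_j$.

There are consequently at most $2H+1$ wide indices, and $m\le3H+3$.

For intervals, the minimum size of a hitting set equals the maximum size of a disjoint subfamily. So some set $S$ of at most $3H+3$ heights meets every $J(A)$. List the windows containing $r$ with heights
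$$0,\qquad\text{and}\qquad k,\quad d\lfloor k/d\rfloor,\quad d\lfloor k/d\rfloor-d\qquad(k\in S),$$
omitting negative heights. The list has at most $9H+10\le10H$ entries.

Let $B=A_l$ be live and rationed, with witness $A=A_h$. Then $h-d\le l\le h$, and $A$ is live because $p(A)\le p(B)$. Choose $k\in S\cap J(A)$. If $k\le l$, the auction of $A_k$ offers $B$ by (R2). Otherwise $k-d\le l<k$, so the height $d\lfloor l/d\rfloor$ is listed and (R3) applies. ∎

### 3.3 Competitive analysis

Let $W$ be the realized welfare under truthful bidding. We first bound the prices in terms of $W$, using the usual level-set argument for dyadic maximal functions.

**Lemma 6.** *In every run, $\sum_tp_\infty(\{t\})\le45W/u$.*

*Proof.* Let $V(\lambda)$ be the total volume sold at unit bid at least $\lambda$, so that $\int_0^\infty V(\lambda)\,d\lambda=W$. The maximal windows with $q(A)\ge\lambda$ are disjoint and have total length at most $V(\lambda)/u$. Integrating gives
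$$\sum_t\max_{A\ni t}q(A)\le W/u.$$
The same argument applied to $Hq'$ gives $\sum_t\max_{A\ni t}q'(A)\le W/u$.

For the surcharges, fix $\lambda$. Let $\mathcal F$ be the family of congested windows with $\pi(A)\in[\lambda,2\lambda)$. We show by induction on $|A|$ that the members contained in any $A\in\mathcal F$ have total length at most $3|A|$.

Among these members choose $A'$ with the latest first slot, say $a$. The members containing $a$ form a chain of total length at most $2|A|$. The others end before $a$; let $U$ be their union. Before the life of $A'$ we already have $M_\lambda(A)\ge u|U|$.

If $|U|\ge|A|/H$, then $p_0(A')\ge\lambda/H$. By (3), this gives $\pi(A')\ge2^{H-1}\lambda/H\ge2\lambda$, which is impossible. Thus $|U|<|A|/H$. Applying induction to the maximal members forming $U$, the total length is at most $2|A|+3|A|/H\le3|A|$.

The maximal members of $\mathcal F$ have total length at most $V(\lambda)/u$. Summing over $\lambda=1,2,4,\dots$ gives
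$$\sum_{A\text{ congested}}\pi(A)|A|\le\sum_{n\ge0}2^{n+1}\,\frac{3V(2^n)}{u}\le\frac{12W}{u}.$$
The surcharges caused by $A$, summed over slots, are at most $\pi(A)|A|\sum_{j\ge0}2^{-j/2}\le3.5\,\pi(A)|A|$. The three terms of (2) therefore contribute at most $(2+1+42)W/u$. ∎

**Proposition 2.** *Under (A1) and (A2), the mechanism has competitive ratio at least*
$$\frac{\varepsilon^2}{1.1\cdot10^6\,H}=\Omega\!\left(\frac{\varepsilon^2}{\sqrt{\log\theta}}\right).$$

*Proof.* Fix an optimal schedule. For each user with positive value in it, let $(T_i^*,b_i^*)$ be a bid that gives this value. Sums over $i$ below range over these users.

Let $A_i$ be the largest window containing $O_i$ with $\tau_i+2|A_i|-2\le T_i^*$. Then $b_i(A_i)\ge b_i^*$ and $4|A_i|>T_i^*-\tau_i$. By (A1), user $i$ is eligible for $A_i$, and $T_i^*\le8|A_i|/\varepsilon$.

*Utility of one user.* Let $U_i$ be her expected utility. We claim that
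$$20H\,U_i\ge b_i^*-3w_i\,\mathbb E\,p_\infty(A_i).\tag{4}$$

Consider the run in which her draw exceeds $10H$, so that she enters no auction. Let $p^{-i}_\infty$ be its final prices. Such a draw has probability $1/2$, so $\mathbb E\,p_\infty^{-i}(A_i)\le2\,\mathbb E\,p_\infty(A_i)$. For any other draw, the two runs agree until her auction.

Suppose $A_i$ is live on her arrival. By Lemma 5, a listed auction offers it, and she enters that auction with probability $1/(20H)$. Condition on the run without her up to that auction, and let $x'$ be its solution of Model 1. Define $y$ as follows.

- If $x'$ leaves volume at least $w_i$ unused for $A_i$, let $y$ be the current price $p(A_i)$.
- Otherwise remove just enough fractional volume from $A_i$ to make room for her, taking the lowest unit bids first. Let $y>p(A_i)$ be the highest unit bid removed.

At most $w_i$ is removed. In both cases, giving her $A_i$ shows that $Z-Z_{-i}\ge b_i^*-w_iy$.

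In the second case, $x'$ assigns to $A_i$ volume at least $3u|A_i|-w_i\ge2u|A_i|$ with unit bid at least $y$. After rounding $x'$, the volume of such tickets has mean at least $2u|A_i|$ and never exceeds $4u|A_i|$. It reaches $u|A_i|$ with probability at least $1/3$, and the price then becomes at least $2y$.

In both cases, therefore, the conditional expectation of $p_\infty^{-i}(A_i)$ is at least $2y/3$. If $A_i$ is not live, take $y=\theta$. The same price bound holds, and $b_i^*-w_iy\le0$. Her utility is nonnegative for every draw, so averaging proves (4).

*Summing over users.* Fix $\lambda>0$ and a maximal window $A$ with $p_\infty(A)\ge\lambda$. The optimum serves all users with $A_i\subseteq A$ within $9|A|/\varepsilon$ slots of the start of $A$. Their total volume is at most $9C|A|/\varepsilon$. Summing over maximal windows, integrating over $\lambda$ and applying Lemma 6 gives
$$\sum_iw_i\,p_\infty(A_i)\le\frac{9C}{\varepsilon}\sum_tp_\infty(\{t\})\le\frac{405\,C}{\varepsilon u}\,W.$$
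Payments are nonnegative, so $\sum_iU_i\le\mathbb EW$. Summing (4) yields
$$\mathrm{OPT}\le\Big(20H+\frac{1215\cdot900\,H}{\varepsilon^2}\Big)\mathbb EW\le\frac{1.1\cdot10^6H}{\varepsilon^2}\,\mathbb EW.\qquad∎$$

## 4. Upper bound on the competitive ratio of every IC mechanism

Fix an IC online mechanism for unit trips, and an integer $K\ge1$. Put $\mu=16K$ and assume $\theta\ge2(\mu2^K)^K$. We build a random input with $K$ time scales. Incentives will limit the service that reacts to future demand, and capacity will limit the service that does not.

### 4.1 A consequence of incentive-compatibility

A *potential user* has slots $E_0<E_1<\dots<E_K$, where $E_0$ is her arrival. She also has nominal values $Y_1,\dots,Y_K$ with $Y_K\ge\mu$, $Y_{k-1}\ge\mu Y_k$ and $2Y_1\le\theta$.

She bids a vector $v$ in the convex set $\theta\ge v_1\ge\dots\ge v_K\ge1$, where $v_k$ is her bid for travel time $E_k-E_0$. Let $x_k(v;\omega)$ be the probability that her trip is closed during $[E_{k-1},E_k)$ when the other reports are $\omega$.

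Draw independent $\xi_k$ uniformly from $[Y_k,2Y_k]$. With probability $1/Y_k$ she is of *class* $k$ and has values
$$v^k=(2Y_k,\dots,2Y_k,\ \xi_k,\dots,\xi_K).$$
With the remaining probability she is absent. Different potential users are independent.

**Lemma 7.** *If $\omega$ and $\omega'$ agree on all users arriving before slot $E_{k-1}$, then*
$$\mathbb E_\xi\,x_k(v^k;\omega)\le\mathbb E_\xi\,x_k(v^k;\omega')+\mathbb E_\xi\,x_k(\xi;\omega).$$

*Proof.* Let $U(v;\omega)$ be her truthful expected utility. IC implies that $U$ is convex in $v$ with subgradient $x(v;\omega)$ (Rochet, 1987). Its increment along a segment is therefore the line integral of $x$.

Put $\Delta(v)=U(v;\omega)-U(v;\omega')$. Since the mechanism is online, $x_l(\cdot;\omega)=x_l(\cdot;\omega')$ for $l<k$. The vectors $v^k$ and $\xi$ differ only in these coordinates, so $\Delta(v^k)=\Delta(\xi)$.

Now move $\xi_k$ from $Y_k$ to $2Y_k$ and equate the increments of the two sides:
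$$\int_{Y_k}^{2Y_k}\big[x_k(v^k;\omega)-x_k(v^k;\omega')\big]\,d\xi_k=\int_{Y_k}^{2Y_k}\big[x_k(\xi;\omega)-x_k(\xi;\omega')\big]\,d\xi_k.$$
Use $x_k(\xi;\omega')\ge0$ and average over the other coordinates. ∎

### 4.2 Construction of the demand

Let $L_k=(2^{K+1}K\mu)^k$ for $k\ge1$. A *$0$-block* is one potential user and takes no time. A *$k$-block* occupies $L_k$ slots and has a *base value* $y$. It contains $(k-1)$-blocks placed consecutively from its start. For all its users, $E_k$ is the first slot after the block.

The input is one $K$-block with base value $\mu$, built chronologically. To build a $k$-block, set $z_0=n_0=0$ and repeat the following for $j=1,2,\dots$.

1. Set $y_j=y\,2^{Kz_{j-1}/(CL_k)}$. Build a $(k-1)$-block with base value $\mu y_j$, giving its users $Y_k=y_j$. Let $m_j$ be their number.
2. A *continuation* is a finite list of further potential users who arrive no earlier than the end of this sub-block. For each user $i$ of the sub-block, let $c_{ik}$ be the infimum of $\mathbb E\,x_k(v^k;\omega)$ over continuations. The expectation is over $\xi$ and all other users' types.
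3. Set $z_j=z_{j-1}+\sum_ic_{ik}/y_j$ and $n_j=n_{j-1}+m_j$. Stop if $n_j\ge y_jCL_k/16$.

Thus values rise with the service that the mechanism can no longer withdraw. The construction uses only expectations, so the users' types remain independent.

**Lemma 8.** *The construction terminates, all values lie in $[1,\theta]$, and the sub-blocks of a block fit in its first half. A $k$-block that stops at $j=J$ with $n$ potential users satisfies*
$$y_J\le2^Ky,\qquad \frac{y_JCL_k}{16}\le n\le\frac{y_JCL_k}{8},\qquad \sum_ic_{ik}\le\frac{25n}{K}.\tag{5}$$

*Proof.* We argue by induction along the construction. At any stage, the users added since an earlier sub-block form one of its continuations. Hence $z_j$ is at most the expected number of the block's users served within its $L_k$ slots. This gives $z_j\le CL_k$ and $y_j\le2^Ky$. It follows that $2Y_1\le2(\mu2^K)^K\le\theta$.

For $k\ge2$, put $\delta=\mu L_{k-1}/L_k$ and $\nu=yCL_k/16$. Applying (5) to the sub-block, and then the stopping rule, gives
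$$m_j\ge\delta y_jCL_k/16\ge\tfrac{\delta}{2}(n_{j-1}+\nu).$$
Sub-block $j$ is started only if $n_{j-1}<2^K\nu$. In that case $(1+\delta/2)^{j-1}\le2^{K+1}$, so $j\le1+2(K+1)/\delta$ and $jL_{k-1}\le L_k/2$. For $k=1$ the sub-blocks take no time, and the bound on $y_j$ forces termination.

For $k\ge2$, (5) also gives
$$m_j\le2^K\mu y_jCL_{k-1}/8=y_jCL_k/(16K).$$
The bound $m_j\le y_jCL_k/(16K)$ holds for $k=1$ as well, since $m_j=1$ and $y_j\ge\mu$. Together with the stopping rule, it proves the bounds on $n$.

Finally, define $y_{J+1}$ by the formula in item 1. The bound on $m_J$ gives $y_{J+1}\le2^{1/16}y_J$. Since $2^a\ge1+a\ln2$,
$$\sum_ic_{ik}=\sum_{j\le J}y_j(z_j-z_{j-1})\le\frac{CL_k}{K\ln2}\sum_{j\le J}(y_{j+1}-y_j)\le\frac{16\cdot2^{1/16}}{\ln2}\cdot\frac nK\le\frac{25n}{K}.\qquad∎$$

### 4.3 Comparison of social welfare

**Proposition 3.** *For $\theta\ge64$ and every integer capacity $C\ge1$, every IC online mechanism for unit trips has competitive ratio at most*
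$$\frac{220}{\big\lfloor\sqrt{(\log_2\theta)/6}\big\rfloor}.$$
*This holds even if every bid allows a travel time of at least two slots.*

*Proof.* Let $K$ be the denominator. Then $2(\mu2^K)^K\le2^{6K^2}\le\theta$, so the construction applies. Its shortest requested travel time is $L_1\ge2$. Let $N$ be its total number of potential users.

*The optimum.* Consider a $k$-block with $n$ potential users. Call a user *high* if her $Y_k$ exceeds $y_J/2$. By the stopping rule, at most $y_JCL_k/32\le n/2$ users are not high. The expected number of high users of class $k$ is at most $2n/y_J\le CL_k/4$.

Serve all high users of class $k$ in the second half of the block, provided they fit. Conditional on a given high user having class $k$, Markov's inequality shows that they fit with probability at least $1/2$. Each high user thus contributes at least $1/2$ in expectation, and the block contributes at least $n/4$.

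The second halves of all blocks are disjoint, and each user has at most one class. Hence
$$\mathbb E\,\mathrm{OPT}\ge KN/4.$$

*The mechanism.* We split the welfare from class-$k$ users by the slot in which their trips are closed.

- **Before $E_{k-1}$.** This requires $k\ge2$. At most $CL_{k-1}$ users of sub-block $j$ are served within it. Those of class $k$ contribute at most $2y_jCL_{k-1}\le2m_j/K$, by (5). The total over all blocks and classes is at most $2N$.
- **During $[E_{k-1},E_k)$.** By Lemma 7 and the definition of $c_{ik}$, user $i$ contributes at most $2c_{ik}+2\,\mathbb E\,x_k(\xi;\omega)$ in expectation. Here $\omega$ describes the other users in the final input. By (5), the first terms sum to at most $50N$. Since $\sum_kx_k(\xi;\omega)\le1$, the second terms sum to at most $2N$.
- **From $E_k$ onwards.** The trip is worth at most $2Y_k/\mu$, and class $k$ has probability $1/Y_k$. The total is at most $2KN/\mu=N/8$.

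The expected welfare is at most $55N$. A ratio $c$ that holds on every input must therefore satisfy $cKN/4\le55N$. ∎

**Corollary 1.** *Fix $\varepsilon\in(0,1]$. Over inputs satisfying (A1) and (A2), the best competitive ratio of an IC online mechanism is $\Theta(1/\sqrt{\log\theta})$ as $\theta\to\infty$.*

*Proof.* Propositions 1 and 2 give the guarantee. The inputs in Proposition 3 satisfy (A1), and they satisfy (A2) when $C$ is large. Rescaling volumes and values by a common factor transfers them to any capacity. ∎

## 5. Conclusion and remarks

### 5.1 Conclusion

When users bid on several travel times, incentive-compatibility has an unbounded cost even for randomized mechanisms that may cancel trips freely. For identical trips, a ratio of $1/2$ is available without incentives, while IC mechanisms are limited to $O(1/\sqrt{\log\theta})$. For small requests with slack, this order is attained even when trips have different lengths. Postponing confirmation thus reduces the logarithmic loss of posted prices to its square root, and no IC mechanism reduces it further.

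### 5.2 Remarks and future research

The result determines an order of growth. The constants in Proposition 2 have not been optimized, and it gives no improvement over posted prices at realistic values of $\theta$.

The guarantee relies on pausing trips and delaying their completion, and it protects only against misreported bids. We leave open whether it survives strategic arrival times, mode-specific inconvenience limits or large requests, and whether a deterministic mechanism can attain it.

## References

Awerbuch, B., Azar, Y., Plotkin, S., 1993. Throughput-competitive on-line routing. *FOCS*.

Azar, Y., Kalp-Shaltiel, I., Lucier, B., Menache, I., Naor, J., Yaniv, J., 2015. Truthful online scheduling with commitments. *EC*. arXiv:1507.00773.

Bansal, N., Chan, H.-L., Pruhs, K., 2011. Competitive algorithms for due date scheduling. *Algorithmica* 59.

Chawla, S., Devanur, N., Kulkarni, J., Niazadeh, R., 2017. Truth and regret in online scheduling. *EC*. arXiv:1703.00484.

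Constantin, F., Feldman, J., Muthukrishnan, S., Pál, M., 2008. Online ad slotting with cancellations. arXiv:0805.1213.

Devanur, N., Sivan, B., Syrgkanis, V., 2018. Truthful multi-parameter auctions with online supply: an impossible combination. *SODA*. arXiv:1511.03699.

Hajiaghayi, M., Kleinberg, R., Mahdian, M., Parkes, D., 2005. Online auctions with re-usable goods. *EC*.

Jain, N., Menache, I., Naor, J., Yaniv, J., 2011. A truthful mechanism for value-based scheduling in cloud computing. *SAGT*.

Lavi, R., Nisan, N., 2004. Competitive analysis of incentive compatible on-line auctions. *Theoretical Computer Science* 310.

Lavi, R., Nisan, N., 2015. Online ascending auctions for gradually expiring items. *Journal of Economic Theory* 156.

Lavi, R., Swamy, C., 2011. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM* 58.

Lucier, B., Menache, I., Naor, J., Yaniv, J., 2013. Efficient online scheduling for deadline-sensitive jobs. *SPAA*.

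Rochet, J.-C., 1987. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16.

Shmoys, D., Tardos, É., 1993. An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62.

Sun, B., Zeynali, A., Li, T., Hajiesmaili, M., Wierman, A., Tsang, D., 2020. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 4.

Xi, H., Liu, W., Rey, D., Waller, S.T., Kilby, P., 2020. Incentive-compatible mechanisms for online resource allocation in mobility-as-a-service systems. arXiv:2009.06806.

Zhou, Y., Chakrabarty, D., Lukose, R., 2008. Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*.
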